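# Sharp Rate Bounds for the TreeRank Tournament Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Although the TreeRank Tournament algorithm of Clémençon and Robbiano is designed to optimize the ROC manifold in $K$-partite ranking, its known guarantees give only a logarithmic rate of convergence to the optimum. We prove that the rate is polynomial and determine its exponent. Under a noise condition with parameter $a\in(0,1]$, and when the level sets of the regression function belong to a VC class, the VUS deficit of every sufficiently deep tree is at most $n^{-\beta}$ up to logarithmic factors, where
$$\beta=\frac{1+a}{2+a}\cdot\frac{a}{a+K-2}.$$
Neither smoothness nor pruning is needed. For each $K\ge3$, we exhibit a problem on which the algorithm does no better at any depth. It is therefore not minimax optimal: the minimax exponent is $(1+a)/(2+a)$ for all $K$, and a round-robin splitting rule attains it. For three classes, we also obtain faster rates in sup norm under smoothness, and improve the exponent of the original theorem at every fixed depth.

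**Keywords:** multipartite ranking, ROC surface, VUS optimization, recursive partitioning, minimax rates

**AMS Subject Classification:** 62G20; 62C20

## 1. Introduction

In multipartite ranking, each observation $X$ carries an ordinal label $Y\in\{1,\dots,K\}$, such as the stage of a disease or a credit grade. From $n$ independent labelled examples, one seeks a scoring function that sorts new observations consistently with their labels. Performance is measured by the ROC manifold and the volume under it (VUS). For $K=2$, the TreeRank algorithm of Clémençon and Vayatis (2009) grows a ranking tree by solving cost-sensitive classification problems. Clémençon and Robbiano (2015), hereafter CR, extended it to $K\ge3$: each pair of consecutive labels proposes a split, and a tournament selects one. Their main theorem compares the empirical tree with its population version. Its exponent decays geometrically with the depth, so it guarantees convergence to the optimal surface only at a logarithmic rate.

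This article determines how fast the algorithm really learns. Rather than comparing two trees, we charge each misranked pair to a single node of the empirical tree. Errors then add up across levels instead of compounding. The resulting rates are of the form $n^{-\beta}$ up to logarithmic factors, with $a$ denoting the noise exponent.

| Algorithm and setting | Exponent $\beta$ | Status |
|---|---|---|
| Tournament, any $K$ | $\frac{1+a}{2+a}\cdot\frac{a}{a+K-2}$ | sharp |
| Tournament, $K=3$, smooth, $a\le 1/2$ | $\frac{a(1+a)}{2+a}$ | sharp |
| Tournament, $K=3$, smooth, $a>1/2$ | $\frac{2a}{2+a}$ | upper bound, sharp at $a=1$ |
| Round-robin, any $K$ | $\frac{1+a}{2+a}$ | minimax |

The two smooth cases cover the setting of CR and hold in sup norm. The factor $a/(a+K-2)$ has no bipartite counterpart. A split proposed by two labels can misplace, at almost no cost, a region where both are rare, and the tournament need not detect the harm done to the other labels.

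Section 2 recalls the framework and earlier results, and section 3 defines the round-robin rule. Section 4 describes the structure of empirical ranking trees. Upper and lower bounds are stated in section 5, and the proofs are collected in the appendices.

## 2. Background and Preliminaries

This section fixes the notation and recalls the algorithm and its known guarantees.

### 2.1. *Multipartite Ranking*

Let $F$ be the law of $X$ and $F_k$ its law given $Y=k$. Write $p_k=\mathbb P\{Y=k\}$, $\eta_k(x)=\mathbb P\{Y=k\mid X=x\}$ and $\eta(x)=\mathbb E[Y\mid X=x]$. We take the $\eta_k$ positive, so that the ratios $\Phi_{l,k}=dF_l/dF_k$ are defined. For $1\le k<K$, set
$$w_k=\eta_k+\eta_{k+1},\qquad \rho_k=\eta_{k+1}/w_k .$$
The monotone likelihood ratio condition of CR is assumed throughout.

**Condition 2.1:** For all $k,l,x,x'$, if $\rho_l(x)<\rho_l(x')$ then $\rho_k(x)\le\rho_k(x')$.

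Any two posterior laws are then comparable in the likelihood ratio order. Hence $\eta(x)\le\eta(x')$ implies that $\rho_k(x)\le\rho_k(x')$ for all $k$, and that the posterior law at $x'$ is stochastically larger than at $x$. The scoring function $s^*=\eta$ is optimal.

### 2.2. ROC *Analysis*

Ties between scores are broken by an independent uniform variable appended to $X$. The *upper* and *lower sets* of a scoring function $s$ are those obtained by thresholding after this tie-breaking. For independent $X_k\sim F_k$, $\mathrm{VUS}(s)$ is the probability that $s$ puts $X_1,\dots,X_K$ in increasing order. We set
$$d_1(s,s^*)=\mathrm{VUS}(s^*)-\mathrm{VUS}(s).$$
For $K=3$, the ROC surface is
$$\mathrm{ROC}_s(\alpha,\gamma)=\big(F_2(S_1)-F_2(S_3)\big)_+ ,\tag{1}$$
where $S_1,S_3$ are the upper sets of $s$ with $F_1(S_1)=1-\alpha$ and $F_3(S_3)=\gamma$. Its integral is $\mathrm{VUS}(s)$ (Scurfield 1996), and it lies below $\mathrm{ROC}^*=\mathrm{ROC}_{s^*}$. We may therefore write $d_1(s,s')$ for the $L^1$ distance between any two ROC surfaces, and $d_\infty(s,s')$ for their sup distance.

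### 2.3. *The* TreeRank Tournament *Algorithm*

Let $\mathcal A$ be a class of subsets of the feature space $\mathcal X$. On a cell $\mathcal C$, the splitting routine, called LeafRank, optimizes over $\mathcal L(\mathcal C)=\{\mathcal C\cap A:A\in\mathcal A\}$. Given the sample $(X_i,Y_i)_{i\le n}$ and $t\in[0,1]$, put
$$\xi_{k,t}(y)=(1-t)\mathbb I\{y=k+1\}-t\,\mathbb I\{y=k\},\qquad \widehat Z_{k,t}(B)=\frac1n\sum_{i=1}^n\xi_{k,t}(Y_i)\mathbb I\{X_i\in B\}.$$
Let $\hat t\in[0,1]$ solve $\widehat Z_{k,\hat t}(\mathcal C)=0$. A *candidate of type $k$* is any maximizer of $\widehat Z_{k,\hat t}$ over $\mathcal L(\mathcal C)$. When both labels occur in $\mathcal C$, this amounts to maximizing $\widehat F_{k+1}(\cdot)/\widehat F_{k+1}(\mathcal C)-\widehat F_k(\cdot)/\widehat F_k(\mathcal C)$, as in CR.

The tournament selects one of the $K-1$ candidates. The winner $\mathcal C^+$ is ranked above $\mathcal C^-=\mathcal C\setminus\mathcal C^+$. Starting from $\mathcal X$ and recursing to depth $J$ yields the scoring function $s_{2^J}$. Running the same scheme with true probabilities yields $s^*_{2^J}$.

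CR select the winner by a local VUS criterion, of which we use only two properties. It is a continuous function of the class masses of the cell and of the candidate, and at the root it is the VUS of the candidate's indicator function.

### 2.4. *Known Rate Bounds*

Take $K=3$ and $\mathcal A$ of VC dimension $V$. Under smoothness assumptions and a noise assumption with exponent $a\in(0,1)$, Theorem 5.2 of CR states that, with probability at least $1-\delta$,
$$d_1(s_{2^J},s^*_{2^J})\le c^J\Big\{(c_1^2V/n)^{\frac{a^J}{2(1+a)^J}}+(c_2^2\log(1/\delta)/n)^{\frac{a^J}{2(1+a)^J}}\Big\}.\tag{2}$$
This bound is uninformative once $2^J\ge\log n$. Combined with their approximation bound of order $4^{-J}$, it gives no rate faster than $(\log n)^{-2}$ for $d_1(s_{2^J},s^*)$.

The rates stated for bipartite ranking trees are also slower than any power of $n$ (Clémençon and Vayatis 2009; Clémençon and Vogel 2019). Polynomial rates are known for a different bipartite method, which overlays classifiers (Clémençon and Vayatis 2010). For $K\ge3$, pairwise aggregation is consistent (Clémençon et al. 2013), and global maximization of the empirical VUS over a class of controlled complexity achieves $n^{-1/2}$ (see Clémençon et al. 2016). The fast rates of Clémençon et al. (2008) concern VC classes of pairwise ranking rules, a stronger restriction than a VC class of level sets.

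## 3. The Round-Robin Algorithm

Instead of keeping a single winner, one can let all pairs of labels score every split and add up the scores. Let $n_k$ and $n_k'$ count the observations with label $k$ in a cell $\mathcal C$ and in a subset $\mathcal C'$, and let $\bar Y_{\mathcal C}$ be the mean label in $\mathcal C$. The empirical AUC increment of the pair $(k,l)$ is proportional to $n_kn_l'-n_ln_k'$, and
$$\sum_{k<l}(l-k)(n_kn'_l-n_ln'_k)=\Big(\sum_kn_k\Big)\sum_{X_i\in\mathcal C'}(Y_i-\bar Y_{\mathcal C}).$$
The *round-robin* tree takes for $\mathcal C^+$ a maximizer of this quantity over $\mathcal L(\mathcal C)$. We denote its scoring function at depth $J$ by $s^{\mathrm{rr}}_{2^J}$.

Each split requires one weighted classification, with labels $\operatorname{sign}(Y_i-\bar Y_{\mathcal C})$ and weights $|Y_i-\bar Y_{\mathcal C}|$. The same criterion is used for isotonic regression by Luss et al. (2012). In the notation of subsection 2.3, the split is a candidate of *type $0$*, where
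$$\xi_{0,t}(y)=\frac{y-1}{K-1}-t,\qquad w_0=1,\qquad\rho_0=\frac{\eta-1}{K-1}.$$

## 4. Adaptive Approximation of the Optimal Ordering

We show here that both algorithms produce a shallow subtree whose nodes are all accurate, each for one type of candidate.

### 4.1. *Further Notations and Preliminaries*

**Assumption V:** The class $\mathcal A$ has VC dimension at most $V\ge1$ and contains the sets $\{\eta\ge r\}$, $r\in\mathbb R$.

**Assumption N($a$):** $\mathbb P\{\rho_k(X)\in I\}\le c_0|I|^a$ for $1\le k<K$ and every interval $I$ of length $|I|>0$.

Here $a\in[0,1]$, and N($0$) is void. The noise assumption of CR is $\sup_x\mathbb E|\rho_k(X)-\rho_k(x)|^{-a}<\infty$. It implies N($a$) by Markov's inequality, and it follows from N($a'$) for any $a'>a$.

**Assumption S:** $K=3$, $\eta(X)$ has no atom, and $\Phi_{2,1},\Phi_{3,2},\Phi_{2,3}\le L$. For $l\in\{1,3\}$, $\Phi_{2,l}(x)$ is an $L$-Lipschitz function of $F_l\{\eta\le\eta(x)\}$.

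Assumption S follows from Assumptions 4.1, 4.2 and 4.4 of CR. Indeed, the partial derivatives of $\mathrm{ROC}^*$ are $-\Phi_{2,1}$ and $-\Phi_{2,3}$ evaluated at quantiles, and a Lipschitz function on $[0,1]$ with mean one is bounded.

Unless stated otherwise, $\lesssim$ hides constants depending only on $K$, $a$, $c_0$, $\min_kp_k$ and, under S, on $L$. The usual measurability conventions for empirical processes are in force. The *rank* of $x$ is $U(x)=\mathbb P\{\eta(X)\le\eta(x)\}$.

**Lemma 4.1:** *For all $x,x'$ and $1\le l<K$,*
$$w_l(x)\,|\rho_l(x)-\rho_l(x')|\le(K-1)\,|\rho_0(x)-\rho_0(x')|.\tag{3}$$
*Under N($a$) with $a>0$, the variable $U(X)$ is uniform and, for $0\le k<K$ and $1\le l<K$,*
$$|\rho_k(x)-\rho_k(x')|\gtrsim|U(x)-U(x')|^{1/a},\qquad\rho_l\gtrsim U^{1/a},\qquad1-\rho_l\gtrsim(1-U)^{1/a}.\tag{4}$$
*In particular, $\rho_0$ also satisfies the inequality in N($a$), with another constant.*

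### 4.2. *An Accurate Subtree*

Fix $n\ge3$ and $\delta\in(0,1)$, and set
$$\theta=\frac{1+a}{2+a},\qquad\varepsilon=\frac{V\log^2n+\log(1/\delta)}n,\qquad R_J=\varepsilon^\theta+e^{-J/(7K)}.$$
Let $N=\lceil7K\log n\rceil$ and $\bar J=\min(J,N)$. With $d\mu_k=w_k\,dF$, define
$$Z_{k,t}(B)=\int_B(\rho_k-t)\,d\mu_k,\qquad M_{k,t}(B)=\int_B|\rho_k-t|\,d\mu_k .$$
Note that $Z_{k,t}(B)=\mathbb E\widehat Z_{k,t}(B)$.

**Proposition 4.2:** *Assume V and N($a$), with $a>0$ in the case of the tournament. With probability at least $1-\delta$, for every $J\ge1$, the empirical tree can be pruned to a subtree $\mathcal T$ of depth at most $\bar J$ in which each node $\mathcal C$ has a type $k$ and a threshold $t$ satisfying*
$$M_{k,t}(D_{\mathcal C})\lesssim R_J,\qquad D_{\mathcal C}=\begin{cases}\mathcal C^+\,\Delta\,(\mathcal C\cap\{\rho_k\ge t\})&\text{if $\mathcal C$ is internal,}\\ \mathcal C&\text{if $\mathcal C$ is a leaf of $\mathcal T$.}\end{cases}$$
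*The types lie in $\{1,\dots,K-1\}$ for the tournament, however its winners are chosen. They equal $0$ for the round-robin tree.*

The subtree serves only in the analysis and is never computed.

## 5. Main results

We first state the upper bounds, and then the lower bounds that match them.

### 5.1. *Learning rate bounds*

**Theorem 5.1:** *Let $K\ge2$, and assume V and N($a$) with $a\in(0,1]$. With probability at least $1-\delta$, the following bounds hold for all $J\ge1$, however the winners are chosen.*

*(i) We have*
$$d_1(s_{2^J},s^*)\lesssim\bar J\,R_J^{\,a/(a+K-2)}.$$

*(ii) If S also holds, then*
$$d_1(s_{2^J},s^*)\le d_\infty(s_{2^J},s^*)\lesssim\bar J\,R_J^{\,\nu},\qquad\nu=\begin{cases}a&\text{if }a\le1/2,\\2a/(1+a)&\text{if }a>1/2.\end{cases}$$

For every $J\ge7K\log n$ we have $R_J\le2\varepsilon^\theta$, which gives the tournament exponents in the introduction. The proof also applies to $s^*_{2^J}$, with no sampling error. For $K=3$, the same bounds therefore hold for $d_1(s_{2^J},s^*_{2^J})$, at depths where (2) says nothing. Shallow trees are covered by the next result.

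**Theorem 5.2:** *Let $K=3$, and assume V and N($a$) with $a\in(0,1]$. For each $J\ge1$ there is a constant $C_J$, depending on the distribution, such that with probability at least $1-\delta$,*
$$d_1(s_{2^J},s^*_{2^J})\le C_J\,\varepsilon^{a^J/(2+a)}.$$
*If some population tournaments are tied, this holds for one of the resulting versions of $s^*_{2^J}$.*

Since $2+a<2(1+a)^J$, the exponent is larger than that of (2) at every depth, and no smoothness is required.

**Theorem 5.3:** *Let $K\ge2$, and assume V and N($a$) with $a\in[0,1]$. With probability at least $1-\delta$, for all $J\ge1$,*
$$d_1(s^{\mathrm{rr}}_{2^J},s^*)\lesssim\bar J\,R_J .$$
*Under S, the same bound holds for $d_\infty(s^{\mathrm{rr}}_{2^J},s^*)$.*

### 5.2. *Lower bounds*

The gap between Theorems 5.1 and 5.3 comes from the tournament itself.

**Theorem 5.4:** *Consider either of the following cases:*

*(i) $K\ge3$, $a\in(0,1]$ and $\beta=\theta a/(a+K-2)$;*

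*(ii) $K=3$, $a\in(0,1/2]$ and $\beta=\theta a$.*

*There are a distribution and a class $\mathcal A$, both independent of $n$, which satisfy Condition 2.1, V, N($a$) and, in case (ii), S, and for which the following holds. For some $c>0$ and all large $n$, the TreeRank Tournament algorithm satisfies*
$$\mathbb P\Big\{\inf_{J\ge1}d_1(s_{2^J},s^*)\ge c\,n^{-\beta}\Big\}\ge\frac12 .$$

Applying this with a slightly larger noise exponent shows that $\beta$ cannot be increased under the noise assumption of CR either (with $a<1/2$ in case (ii)). The round-robin rate, by contrast, is optimal up to logarithmic factors.

**Theorem 5.5:** *Let $K\ge2$, $a\in[0,1]$ and $n\ge V\ge8$. There are a class $\mathcal A$ and a finite family of distributions with equal priors, satisfying Condition 2.1, V, N($a$) and, if $K=3$, S, such that every learning rule $\hat s$ has*
$$\mathbb E\,d_1(\hat s,s^*)\ge c\,(V/n)^\theta$$
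*under some member of the family. The constants $c>0$, $c_0$ and $L$ depend only on $K$.*

## 6. Conclusion

The TreeRank Tournament algorithm converges at a polynomial rate, and growing the tree further does not spoil the guarantee. Its exact worst-case exponent decreases with the number of classes, because each candidate split ignores all labels but two. Pooling the pairs removes this loss. Two questions are left open: the optimal logarithmic factors, and the exact exponent of the tournament under S when $1/2<a<1$, which lies between $2a/(2+a)$ and $(1+a)/(2+a)$.

## Appendix A. The VUS deficit in the general case

Let $\mathcal I(s)=\{(x,x'):\eta(x)<\eta(x'),\ s(x)\ge s(x')\}$ be the set of misranked pairs, and put
$$\kappa_k(x,x')=w_k(x)w_k(x')\big(\rho_k(x')-\rho_k(x)\big).$$
For $k\ge1$, this equals $\eta_k(x)\eta_{k+1}(x')-\eta_{k+1}(x)\eta_k(x')$. Integrals over pairs are taken with respect to $F\otimes F$.

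Let $H^s_k(\alpha)$ be the $F_{k+1}$-mass of the lower set of $s$ with $F_k$-mass $\alpha$, and write $H_k^*=H_k^{s^*}$. Let $Q$ be the probability that $s^*$ puts independent $X_3\sim F_3,\dots,X_K\sim F_K$ in increasing order, all outside its lower set of $F_2$-mass $3/4$. We set $Q=1$ if $K=2$. Since the $F_k$ are equivalent, $Q>0$.

The upper bound below extends Theorem 2 of Clémençon et al. (2013) to all $K$.

**Lemma A.1:** *For every scoring function $s$,*
$$\frac Q4\int_0^{1/2}(H_1^s-H_1^*)(\alpha)\,d\alpha\ \le\ d_1(s,s^*)\ \le\ \sum_{l=1}^{K-1}\frac1{p_lp_{l+1}}\int_{\mathcal I(s)}\kappa_l .$$

*Proof.* Let $W_k$ be the $F_k$-mass of the points ranked below $X_k\sim F_k$. The $W_k$ are independent and uniform. Almost surely, $X_k$ is ranked below $X_{k+1}$ if and only if $W_{k+1}>H_k^s(W_k)$. Hence $\mathrm{VUS}(s)$ is the volume of $\bigcap_kE_k(s)$, where
$$E_k(s)=\{\alpha\in[0,1]^K:\alpha_{k+1}>H^s_k(\alpha_k)\}.$$
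The Neyman–Pearson lemma gives $H_k^s\ge H_k^*$, so $E_k(s)\subset E_k(s^*)$.

The volume of $E_l(s^*)\setminus E_l(s)$ is the AUC deficit for the labels $(l,l+1)$. A reversed pair contributes $\kappa_l/(p_lp_{l+1})$ to this deficit, and a tied pair half as much. A union bound gives the second inequality.

For the first, consider $\alpha_1\le1/2$ and $H_1^*(\alpha_1)<\alpha_2\le\min(H_1^s(\alpha_1),3/4)$. Such points lie in $E_1(s^*)\setminus E_1(s)$. Since $H_1^*(\alpha_1)\le\alpha_1\le1/2$, the range of $\alpha_2$ has length at least $(H_1^s-H_1^*)(\alpha_1)/4$. For each such $\alpha_2$, the section of $\bigcap_{k\ge2}E_k(s^*)$ has volume at least $Q$. ∎

## Appendix B. Technical proofs

The upper bounds are trivial when $\varepsilon>1$, so we assume $\varepsilon\le1$ in proving them.

### Proof of Lemma 4.1

Take $t=\rho_l(x')$. The function $\xi_{l,t}$ is $1$-Lipschitz on $\{1,\dots,K\}$. Its posterior mean is $w_l(x)(\rho_l(x)-t)$ at $x$ and $0$ at $x'$. A monotone coupling of the two posterior laws bounds the difference by $|\eta(x)-\eta(x')|$, which is (3).

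Let $a>0$. Each $\rho_l$ is a nondecreasing function of $\eta$ and has no atom, so $\eta(X)$ has none either. Applying N($a$) to the interval between $\rho_l(x)$ and $\rho_l(x')$, to $[0,\rho_l(x)]$ and to $[\rho_l(x),1]$ gives (4) for positive indices. For $k=0$, use (3) with an $l$ such that $w_l(x)\ge1/K$. ∎

### Proof of Proposition 4.2

*Step 1: deviations.* We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al. 2005, Theorem 5.1). For a class of events with shatter coefficient $\mathbb S$, they imply that, with probability at least $1-\delta$, every event $E$ in the class satisfies
$$|P_n(E)-P(E)|\le\sqrt{\varepsilon'P(E)}+\varepsilon',\qquad\varepsilon'=4\log(8\,\mathbb S(2n)/\delta)/n .$$
Let $\mathcal B$ consist of the intersections of at most $N+2$ members of $\mathcal A$ or their complements. We apply the inequality to the events $B\times\{y\}$, $B\in\mathcal B$. Sauer's lemma gives $\mathbb S(2n)\le K(2(2n+1)^V)^{N+2}$, so $\varepsilon'\lesssim\varepsilon$. All upper bounds are proved on the resulting event.

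Summing over labels gives $|\widehat Z_{k,t}(B)-Z_{k,t}(B)|\lesssim\sqrt{\varepsilon\mu_k(B)}+\varepsilon$. We localize as in Mammen and Tsybakov (1999). For $h=\varepsilon^{1/(2+a)}$, the noise condition gives $\mu_k(B)\lesssim h^a+M_{k,t}(B)/h$. Since $\sqrt{\varepsilon h^a}=\varepsilon/h=\varepsilon^\theta$, there is a number $\zeta\lesssim\varepsilon^\theta$ such that
$$|\widehat Z_{k,t}(B)-Z_{k,t}(B)|\le\tfrac18M_{k,t}(B)+\zeta\qquad\text{for all }B\in\mathcal B,\ k,\ t.\tag{5}$$

*Step 2: candidates are accurate.* Let $\mathcal C'$ be a candidate of type $k$ in a cell $\mathcal C$ of depth at most $N$. We omit the subscripts $(k,\hat t)$. Some $B\in\mathcal L(\mathcal C)$ equals $\mathcal C\cap\{\rho_k\ge\hat t\}$ up to a null set. For $k=0$ this is Assumption V. For $k\ge1$ we also use that $\rho_k$ is monotone in $\eta$ and that $\eta(X)$ has no atom. We have
$$Z(B\setminus\mathcal C')-Z(\mathcal C'\setminus B)=M(B\,\Delta\,\mathcal C'),\qquad\widehat Z(B\setminus\mathcal C')-\widehat Z(\mathcal C'\setminus B)\le0 .$$
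By (5), $M(B\Delta\mathcal C')\le M(B\Delta\mathcal C')/8+2\zeta$. Therefore
$$M_{k,\hat t}\big(\mathcal C'\,\Delta\,(\mathcal C\cap\{\rho_k\ge\hat t\})\big)\le3\zeta.\tag{6}$$

*Step 3: splits make progress.* We use a potential, in the spirit of Kearns and Mansour (1999):
$$G_k(\mathcal C)=\iint_{\mathcal C\times\mathcal C}|\rho_k(x)-\rho_k(x')|\,\mu_k(dx)\mu_k(dx').$$
Suppose the split of $\mathcal C$ has type $k$ and $M(\mathcal C)>20\zeta$. Since $\widehat Z(\mathcal C)=0$, (5) gives $|Z(\mathcal C)|\le M(\mathcal C)/8+\zeta$. Moreover,
$$Z(\mathcal C^+)=\frac{M(\mathcal C)+Z(\mathcal C)}2-M(B\Delta\mathcal C^+),\qquad-Z(\mathcal C^-)=\frac{M(\mathcal C)-Z(\mathcal C)}2-M(B\Delta\mathcal C^+).$$
Both quantities are at least $7M(\mathcal C)/16-7\zeta/2\ge M(\mathcal C)/4$. Hence
$$G_k(\mathcal C)-G_k(\mathcal C^+)-G_k(\mathcal C^-)\ge2\big[\mu_k(\mathcal C^-)Z(\mathcal C^+)-\mu_k(\mathcal C^+)Z(\mathcal C^-)\big]\ge\tfrac12\mu_k(\mathcal C)M(\mathcal C).$$
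The triangle inequality gives $G_k(\mathcal C)\le2\mu_k(\mathcal C)M(\mathcal C)$. It follows that $G_k(\mathcal C^\pm)\le\frac34G_k(\mathcal C)$.

*Step 4: the subtree.* Stop each branch at depth $\bar J$, or earlier at the first cell with $M_{k,\hat t}(\mathcal C)\le20\zeta$, where $(k,\hat t)$ are the type and threshold of its split. Internal nodes satisfy the claim by (6), and early leaves satisfy it by construction.

Let $\mathcal C$ be a leaf of depth $\bar J$, which we may assume has positive mass. Some type $k$ occurs at least $\bar J/K$ times among its ancestors. Since $G_k\le1$ is monotone under inclusion, $G_k(\mathcal C)\le(3/4)^{\bar J/K}$. Let $t$ be the $\mu_k$-mean of $\rho_k$ on $\mathcal C$. By Jensen's inequality,
$$M_{k,t}(\mathcal C)^2\le\mu_k(\mathcal C)M_{k,t}(\mathcal C)\le G_k(\mathcal C).$$
Thus $M_{k,t}(\mathcal C)\le e^{-\bar J/(7K)}\le R_J$, where we used $e^{-N/(7K)}\le1/n\le\varepsilon^\theta$. ∎

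### Proof of Theorems 5.1 and 5.3: the VUS bounds

Let $s$ be the scoring function of the tree. A pair $(x,x')\in\mathcal I(s)$ either lies within a leaf $\mathcal C$ of $\mathcal T$, or is separated at an internal node $\mathcal C$ with $x\in\mathcal C^+$ and $x'\in\mathcal C^-$. Charge it to that node, whose type and threshold are $(k,t)$. Since
$$\rho_k(x')-\rho_k(x)\le(\rho_k(x')-t)_++(t-\rho_k(x))_+,$$
the integral of $\kappa_k$ over the pairs charged to $\mathcal C$ is at most $F(\mathcal C)M_{k,t}(D_{\mathcal C})$. Cells of equal depth are disjoint. The set $\mathcal I_k$ of pairs charged to nodes of type $k$ therefore satisfies
$$\int_{\mathcal I_k}\kappa_k\lesssim\bar JR_J.\tag{7}$$
For the round-robin tree, (3) gives $\kappa_l\le(K-1)\kappa_0$ on $\mathcal I(s)$, and Lemma A.1 concludes.

For the tournament, we must bound $\kappa_l$ in terms of $\kappa_k$ when $l\ne k$. Write $u=U(x)\le u'=U(x')$, $z=u'-u$ and $q=(K-2)/a$. Suppose first that $m=k-l>0$. Iterating $\eta_{i+1}\ge\rho_i\eta_i$ and using (4), we get
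$$w_k(x)\gtrsim u^{m/a}\eta_l(x),\qquad w_k(x')\gtrsim(u')^{(m-1)/a}\eta_{l+1}(x'),\qquad\rho_k(x')-\rho_k(x)\gtrsim z^{1/a}.$$
Now $u'\ge z$, $m\le K-2$ and $\kappa_l\le\eta_l(x)\eta_{l+1}(x')$. Hence $\kappa_k\gtrsim(uz)^q\kappa_l$.

If $m=l-k>0$, iterating $\eta_i\ge(1-\rho_i)\eta_{i+1}$ gives
$$w_k(x')\gtrsim(1-u')^{m/a}\eta_{l+1}(x'),\qquad w_k(x)\gtrsim(1-u)^{(m-1)/a}\eta_l(x).$$
Since $1-u\ge z$, we obtain $\kappa_k\gtrsim((1-u')z)^q\kappa_l$.

For $\lambda\in(0,1]$, the pairs with $uz\le\lambda$ have measure at most $\lambda\log(e/\lambda)$, and so do those with $(1-u')z\le\lambda$. As $\kappa_l\le1$, (7) yields, for all $k$ and $l$,
$$\int_{\mathcal I_k}\kappa_l\lesssim\lambda\log(e/\lambda)+\lambda^{-q}\bar JR_J .$$
We may assume $R_J\le1$ and take $\lambda=R_J^{1/(1+q)}$. Then $\log(e/\lambda)\lesssim\bar J$, because $R_J\ge e^{-\bar J/(7K)}$. Since $1/(1+q)=a/(a+K-2)$, Lemma A.1 gives Theorem 5.1(i). ∎

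### Proof of Theorems 5.1 and 5.3: the sup norm bounds

Under S, the functions $\rho_k$ and $\Phi_{2,l}$ are Lipschitz functions of the rank. We regard them as such and extend them continuously to $[0,1]$. For $v\in[0,1]$ and a set $S$, define
$$\mathcal E_v(S)=\sum_{l\in\{1,3\}}\int_{S\Delta\{U>v\}}|\Phi_{2,l}-\Phi_{2,l}(v)|\,dF_l .$$
Written as an integral against $F$, its integrand is $\lesssim|U-v|$. It is also $\lesssim|\rho_0-\rho_0(v)|$, by (3) and the boundedness of the ratios.

*Step 1: an accurate upper set for each $v$.* Descend $\mathcal T$ from the root. At an internal node with parameters $(k,t)$, if $\rho_k(v)\le t$, keep $\mathcal C^+$ and move to $\mathcal C^-$. Otherwise discard $\mathcal C^-$ and move to $\mathcal C^+$. Keep the final leaf if $\rho_k(v)\le t$, and discard it otherwise. The kept sets form an upper set $S_v$ of $s$.

Let $E=S_v\Delta\{U>v\}$, and suppose $x\in E$ is kept or discarded at a node $\mathcal C$ of type $k=k(x)$. Then $\rho_k(v)$ lies between $\rho_k(x)$ and $t$. Moreover $x\in D_{\mathcal C}$, unless $\rho_k(x)=\rho_k(v)=t$. Summing along the branch gives
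$$\int_Ew_{k(x)}(x)\,|\rho_{k(x)}(x)-\rho_{k(x)}(v)|\,F(dx)\lesssim\bar JR_J.\tag{8}$$
For the round-robin tree, this shows $\mathcal E_v(S_v)\lesssim\bar JR_J$.

For the tournament, $\Phi_{3,2}\le L$ gives $w_1\gtrsim1$ and $\rho_1\le w_2\lesssim\rho_1$. The function $w_2=1-\eta_1$ is nondecreasing in the rank. By (4) and S,
$$u^{1/a}\lesssim\rho_2(u)-\rho_2(0)\lesssim F_3\{U\le u\}\lesssim u\,w_2(u),$$
so $w_2(u)\gtrsim u^{1/a-1}$. In particular $u^{1/a-1}\lesssim\rho_1(0)+u$. If $a>1/2$, taking $u$ to be a small constant shows that $\rho_1(0)\gtrsim1$, hence $w_2\gtrsim1$.

Let $q=1/\nu-1$, which equals $1/a-1$ for $a\le1/2$ and $(1-a)/(2a)$ otherwise. In both cases, with $z=|u-v|$,
$$w_k(u)\,|\rho_k(u)-\rho_k(v)|\gtrsim z\,\big(z\min(u,z)\big)^q,\qquad k=1,2.$$
Furthermore, $\int_0^1z\,\mathbb I\{z\min(u,z)\le\lambda\}\,du\le3\lambda$. Indeed, the region $z^2\le\lambda$ contributes at most $\lambda$, and on the remaining region $v/2<z\le v$ and $u\le2\lambda/v$. By (8),
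$$\mathcal E_v(S_v)\lesssim\int_E|U-v|\,dF\lesssim\lambda+\lambda^{-q}\bar JR_J .$$
Taking $\lambda=R_J^\nu$ gives $\mathcal E_v(S_v)\lesssim\bar JR_J^\nu$.

*Step 2: all upper sets.* Let $\Gamma=\sup_v\mathcal E_v(S_v)$ and let $S$ be any upper set of $s$. It is comparable by inclusion with every $S_{v'}$. Put $v=\sup\{v':S_{v'}\supset S\}$, with $\sup\emptyset=0$.

There are finitely many distinct sets $S_{v'}$, and $\mathcal E_{v'}$ is continuous in $v'$. Also, $\mathcal E_0(\mathcal X)=\mathcal E_1(\emptyset)=0$. Hence there are sets $S'\supset S\supset S''$ with $\mathcal E_v(S')\le\Gamma$ and $\mathcal E_v(S'')\le\Gamma$. It follows that $\mathcal E_v(S)\le2\Gamma$.

Let $l\in\{1,3\}$, and let $S^*$ be the upper set of $s^*$ with $F_l(S^*)=F_l(S)$. Then
$$F_2(S^*)-F_2(S)=\int(\mathbb I_{S^*}-\mathbb I_S)\big(\Phi_{2,l}-\Phi_{2,l}(v)\big)\,dF_l .$$
For $l=1$ this is nonnegative, and the integral can only increase if $S^*$ is replaced by $\{U>v\}$. For $l=3$ it is nonpositive, and the integral can only decrease. In both cases its absolute value is at most $\mathcal E_v(S)$. By (1), $d_\infty(s,s^*)\le4\Gamma$. ∎

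### Proof of Theorem 5.2

Here constants may depend on $J$ and on the distribution. We may thus assume that $\varepsilon$ is small, and in particular that $J\le N$. There are finitely many versions of the population tree. Their cells are, up to null sets, rank intervals of positive length.

Put $e_j=\varepsilon^{a^j/(2+a)}$. We show by induction that, for a suitable version, corresponding cells of depth $j$ satisfy $F(\mathcal C\Delta\mathcal C^*)\lesssim e_j$. This is clear for $j=0$.

Consider such cells and a type $k$. The thresholds $\hat t$ and $t^*$ are the empirical and true proportions of label $k+1$ among labels $k,k+1$, in $\mathcal C$ and $\mathcal C^*$ respectively. Hence $|\hat t-t^*|\lesssim e_j+\sqrt\varepsilon\lesssim e_j$. By N($a$), the ranks $\hat v=F\{\rho_k<\hat t\}$ and $v^*=F\{\rho_k<t^*\}$ satisfy
$$|\hat v-v^*|\lesssim e_j^a=e_{j+1}.$$
In particular, $\hat v$ stays away from $0$ and $1$.

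Since $w_2\ge\rho_1$ and $w_1\ge1-\rho_2$, (4) and N($a$) give $w_k|\rho_k-\hat t|\gtrsim\operatorname{dist}(U,\{0,\hat v,1\})^{1/a}$ almost everywhere. The symmetric difference in (6) therefore has $F$-mass
$$\lesssim\inf_{\lambda>0}\big(\lambda+\lambda^{-1/a}\varepsilon^\theta\big)\lesssim e_1 .$$
Each empirical candidate thus differs from its population counterpart by a set of mass $\lesssim e_{j+1}$. By continuity of the criterion, for small $\varepsilon$ the empirical winner has the type of a population winner. This completes the induction.

Consequently, $s_{2^J}$ and $s^*_{2^J}$ agree outside a set whose mass under each $F_k$ is at most some $e\lesssim e_J$. Let $A$ be either of the two monotone functions of one variable appearing in (1) for $s_{2^J}$, and let $A^*$ be its counterpart for $s^*_{2^J}$. Then $A(\alpha)$ is within $e$ of a value taken by $A^*$ on $[\alpha-e,\alpha+e]\cap[0,1]$. So $\int|A-A^*|\le3e$, and $d_1(s_{2^J},s^*_{2^J})\le6e$. ∎

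### Proof of Theorem 5.4

Set $b=1/a$ in case (i) and $b=1/a-1$ in case (ii), and let $q=(K-2)b$. Then $1\le b\le1/a$ and $\beta=\theta/(1+q)$. Constants may depend on the distribution.

*Step 1: the distribution.* Take $\mathcal X=(0,1)$ and $p_k=1/K$. Fix a nondecreasing $C^1$ function $\psi_0$, equal to $x^b$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. For a small $\tau>0$, let
$$\psi(x)=\psi_0(x/\tau)+\tau^2x^b,\qquad\phi(x)=\frac12\int_v^x\big(y\,|y-v|\big)^{1/a-1}dy .$$
The class densities are
$$f_k=\frac{\psi^{k-1}}{\int\psi^{k-1}}\quad(k<K),\qquad f_K=(1+\phi)f_{K-1}.$$
Here $|\phi|\le1/2$, and $v$ is chosen by the intermediate value theorem so that $\int\phi f_{K-1}=0$. As $\tau\to0$, $f_k\to1$ in $L^1$ for $k<K$. The integral $\int_0^1\phi$ is continuous in $v$ and nonzero at $v=0$ and $v=1$, so $v$ stays in a compact subset of $(0,1)$.

All consecutive likelihood ratios are bounded and increasing, which gives Condition 2.1. Over an interval of length $z$, $\psi$ increases by at least $\tau^2z^{1/a}$. The function $\phi$ increases by $\gtrsim z^{1/a}$, because $y|y-v|\ge\frac v2\operatorname{dist}(y,\{0,v\})$. This gives N($a$).

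In case (ii), $\psi'$ is bounded and $\phi'(x)\le x^b\lesssim f_3(x)$. So $\Phi_{2,1}'/f_1$ and $\Phi_{2,3}'/f_3$ are bounded, which gives S.

*Step 2: type $K-1$ wins at the root.* The population candidate of type $k$ is $\{f_{k+1}\ge f_k\}$. For $k\le K-2$, this is $\{\psi\ge\int\psi f_k\}$. For small $\tau$,
$$\int\psi f_k\le1+\tau^2-\tfrac12F_k([\tau/4,\tau/2])<1,$$
since the last mass is of order $\tau$. These candidates contain $[\tau,1)$, so their VUS tends to $1/K!$ as $\tau\to0$.

The candidate of type $K-1$ is $[v,1)$. Its first $K-1$ class masses are $1-v+o(1)$, and the last one exceeds them by an amount bounded away from zero. The VUS of an indicator function is affine in each class mass. At masses $(u,\dots,u)$ it is $1/K!$, and at $(u,\dots,u,0)$ it is $(1-u)^{K-1}/K!$. At $(u,\dots,u,u+\Delta)$ with $\Delta\ge0$, it is therefore at least $(1+\Delta)/K!$. We fix $\tau$ so small that type $K-1$ wins strictly.

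For any class satisfying V, the criteria $\widehat Z_{k,\hat t}$ at the root converge uniformly to $Z_{k,1/2}$ in probability. Since $\rho_k\ne1/2$ almost everywhere, the empirical candidates converge in $F$-measure to the population ones. Type $K-1$ thus wins the first empirical tournament with probability tending to one.

*Step 3: the class.* Put $g(r)=r^{(1+1/a)/(1+q)}$, and fix $r_0>0$ with $g(r_0)\le v/2$ and $v+r_0<1$. Let $m$ be an integer to be chosen below. Cut $[v,v+r)$ into $m$ equal intervals $I_1(r),\dots,I_m(r)$. The class $\mathcal A$ consists of the half-lines $[y,1)\cap\mathcal X$, $y\in[0,1]$, and of the sets
$$B_{r,\Sigma}=(0,g(r)]\cup\Big([v,1)\setminus\bigcup_{i\in\Sigma}I_i(r)\Big),\qquad0<r\le r_0,\quad\Sigma\subset\{1,\dots,m\}.$$
These are unions of at most $m+2$ intervals, so V holds.

*Step 4: the winner is some $B_{r,\Sigma}$ with $r$ not too small.* Write $\widehat Z=\widehat Z_{K-1,\hat t}$, $Z=Z_{K-1,1/2}$ and $\mu=\mu_{K-1}$. The signed measure $Z$ has density $\phi f_{K-1}/(2K)$, and $\mu((0,g(r)])\lesssim r^{1+1/a}$. For every interval $I$,
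$$\mathbb E\sup_{I'}|\widehat Z(I')-Z(I')|\lesssim\sqrt{\mu(I)/n},\tag{9}$$
where $I'$ ranges over the subintervals of $I$. With $1/2$ in place of $\hat t$, this follows from symmetrization and Doob's inequality. Restoring $\hat t$ adds at most $|\hat t-1/2|\,\widehat\mu(I)$, where $\widehat\mu$ is the empirical version of $\mu$. This term is handled by Cauchy–Schwarz, since $\mathbb E(\hat t-1/2)^2\lesssim1/n$.

Call $\widehat Z(A)-\widehat Z([v,1))$ the *gain* of $A$. As in cube-root asymptotics (Kim and Pollard 1990), drift and noise balance at a critical scale, here
$$r_n=n^{-a/(2+a)},\qquad\omega_n=r_n^{1+1/a}=\sqrt{r_n/n}.$$
We choose constants $T$, $m$ and $\lambda$, in this order.

(a) *Half-lines.* We have $Z([v,1))-Z([y,1))\gtrsim|y-v|^{1+1/a}$. Apply (9) and Markov's inequality on $|y-v|\le r_n$ and on the shells $2^{i-1}r_n<|y-v|\le2^ir_n$. The probability that some half-line gains more than $T\omega_n$ is
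$$\lesssim\frac1T+\sum_{i\ge1}\frac{2^{i/2}}{T+2^{i(1+1/a)}}.$$
Fix $T$, independently of $m$, so that this probability is at most $1/8$.

(b) *Sets with $r=r_n$.* Their best gain is at least
$$\sum_{i=1}^m\big(Z(I_i(r_n))-\widehat Z(I_i(r_n))\big)_+-Z([v,v+r_n))-\big|\widehat Z((0,g(r_n)])\big|.$$
The two subtracted terms have expectation $\lesssim\omega_n$ and do not depend on $m$. Replacing $\hat t$ by $1/2$ changes the sum by $O_P(r_n/\sqrt n)=o_P(\omega_n)$.

As $nr_n\to\infty$, the multivariate Lindeberg theorem shows that the sum, divided by $\omega_n$, converges in law to $\sigma m^{-1/2}\sum_{i\le m}(\mathcal N_i)_+$. Here the $\mathcal N_i$ are independent standard Gaussian variables and $\sigma^2=f_{K-1}(v)/(2K)$. This limit tends to infinity in probability as $m\to\infty$. Fix $m$ so that, for all large $n$, the best gain exceeds $T\omega_n$ with probability at least $7/8$.

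(c) *Sets with $r\le\lambda r_n$.* They satisfy $Z(B_{r,\Sigma})\le Z([v,1))$. By (9), the positive part of their best gain has expectation $\lesssim(m+1)\sqrt\lambda\,\omega_n$. Fix $\lambda\in(0,1)$ so that this gain exceeds $T\omega_n$ with probability at most $1/8$.

Together with Step 2, this shows that for large $n$, with probability at least $1/2$, the upper child of the root is some $B_{r,\Sigma}$ with $r>\lambda r_n$.

*Step 5: later splits cannot repair the error.* On this event, the lower child of the root contains $(v/2,v)$ and is disjoint from $(0,g_n]$, where $g_n=g(\lambda r_n)\asymp n^{-\beta}$. For any $J\ge1$ and $\alpha\in[v/4,v/2]$, the lower set of $s=s_{2^J}$ with $F_1$-mass $\alpha$ lies in that child. Since $f_1=1$ and $f_2$ is increasing,
$$H_1^s(\alpha)-H_1^*(\alpha)\ge F_2((g_n,g_n+\alpha))-F_2((0,\alpha))\ge g_n\big(f_2(v/4)-f_2(g_n)\big)\gtrsim g_n$$
for large $n$. Lemma A.1 concludes. ∎

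### Proof of Theorem 5.5

We use Assouad's method (see Tsybakov 2009). Constants depend only on $K$. For $h\in(0,1]$, let
$$m=\lceil h^{-a}\rceil,\qquad\ell=\frac1{8m}\asymp h^a,\qquad d=\lfloor V/4\rfloor-1.$$
Fix a nonzero continuous $4$-periodic function $\chi$ with values in $[0,1]$ that vanishes on $[0,3]$. Define $g$ on $[0,1]$ by $g'(u)=h^{1-a}+\chi(u/\ell)$ and $\int g=0$.

For $0\le i<m$, cut $[4i\ell,(4i+1)\ell)$ into $d$ equal blocks $B_{ij}$. For $\sigma\in\{0,1\}^{md}$, let $\pi_\sigma$ exchange $B_{ij}$ and $B_{ij}+2\ell$ by translation whenever $\sigma_{ij}=1$, and fix all other points. Take equal priors and the class densities
$$f_k=1+\frac{k-1}{4K}\,g\circ\pi_\sigma\in[1/2,3/2].$$

The consecutive likelihood ratios are increasing bi-Lipschitz functions of $g\circ\pi_\sigma$, and $g$ is $2$-Lipschitz. This gives Condition 2.1, and S when $K=3$. For $a>0$, the increase of $g$ over an interval of length $z$ is at least $h^{1-a}z\ge z^{1/a}$ if $z\le8\ell$, and is $\gtrsim z$ otherwise. This gives N($a$). The level sets $\{\pi_\sigma\ge y\}$ are unions of at most $2d+2$ intervals. We let $\mathcal A$ be the class of all such unions, whose VC dimension is $4d+4\le V$.

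Changing one coordinate of $\sigma$ changes the densities by $\lesssim h$ on a set of length $2\ell/d$. The Kullback–Leibler divergence between the two sample laws is then $\lesssim nh^{2+a}/V$. Take $h=c'(V/n)^{1/(2+a)}$, with $c'$ so small that their total variation distance is at most $1/2$.

Let $\alpha$ lie in the central third of $[(4i+1)\ell,(4i+2)\ell]$, and let $S$ be the lower set of $\hat s$ with Lebesgue measure $\alpha$. The optimal such set is $S^*=\{\pi_\sigma\le\alpha\}$. It contains $B_{ij}$ if $\sigma_{ij}=0$ and is disjoint from it otherwise. Moreover,
$$H_1^{\hat s}(\alpha)-H_1^*(\alpha)=\frac1{4K}\int_{S\Delta S^*}|g\circ\pi_\sigma-g(\alpha)|\gtrsim h\sum_{j=1}^d\big|(S\Delta S^*)\cap B_{ij}\big| .$$
For uniformly distributed $\sigma$, the total variation bound shows that each term of the sum has expectation at least $\ell/(4d)$. The expected gap is thus $\gtrsim h\ell\asymp(V/n)^\theta$.

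The values of $\alpha$ considered form a subset of $[0,1/2]$ of measure $m\ell/3=1/24$. Finally, $Q\gtrsim1$ because all densities lie in $[1/2,3/2]$. Lemma A.1 completes the proof. ∎
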